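# Recovering Partial Derivatives of a Function-Valued Process from Unequally Sampled Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function-valued process is observed along several curves, each with its own number of uniformly random points and $N$ points in all. We ask which vectors of counts allow a subject's partial derivatives to be recovered when the mean and the marginal principal components are known. For finite expansions with analytic, nondegenerate components and no noise, exact recovery is decided by the Gale–Ryser inequalities. For bounded components with nearly orthogonal derivatives and regularly decaying eigenvalues, we find the order of the minimax risk for every count vector at any fixed positive noise level. For trigonometric components with score variances $j^{-a}k^{-b}$ and $a\le 2b$, one formula gives the risk for all counts and all noise levels, up to a factor $N^{o(1)}$. It can fail when $a>2b$. When $b<a\le2b$ and the noise is small enough, a suitable mixture of dense and sparse curves recovers derivatives at the best rate possible from $N$ nonadaptive linear measurements, while every design with equal counts loses a power of $N$.

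## 1. Introduction

Functional data analysis treats each subject as a realization of a random function, and in many studies the record taken at one visit is itself a curve. Such data are described by a function-valued process $X(s,t)$, where $t$ is the location of a curve and $s$ is its argument. Chen, Delicado and Müller [2] represent this process by marginal functional principal component analysis (FPCA), which expands it first in $s$ and then, component by component, in $t$.

Ma, Zhou and Luo [1] extended this method to random designs in which dense and sparse curves occur together. Following Liu and Müller [3], they differentiate the expansion to estimate $X^{(d,0)}=\partial^dX/\partial s^d$. Their rates concern population quantities, as does the recent theory of eigenfunction estimation [4, 5]. They give no rate for the last step, the recovery of an individual subject's derivative. That step involves two arrays of integers: the number $K_j$ of scores kept for component $j$, and the number $L_m$ of points on curve $m$. We ask how these arrays must be related, and whether unequal counts can be an advantage.

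The closest results come from sampling theory. Wasilkowski and Woźniakowski [6] and Krieg [7] showed that, for $L^2$ approximation under regular spectral decay, independent random points are as powerful as arbitrary linear measurements. Independent points have also been studied for Sobolev and anisotropic classes [8, 9], and DeVore et al. [10] obtained rates at every noise level for isotropic Besov classes. Plaskota [11] treats linear measurements of unequal precision. For derivative norms under mixed smoothness, deterministic sparse grids attain the optimal rate [12]. To our knowledge, no earlier work gives the risk when random points are tied to curves with arbitrary counts.

We show that, under the assumptions of Section 3, the answer depends on the noise. At a fixed noise level, equal counts are optimal in order. At low noise they can be far from optimal for derivatives. Take trigonometric components with score variances $j^{-4}k^{-2}$, $d=1$ and no noise. The squared error is $N^{-1/2+o(1)}$ with one point per curve and $N^{-2/3+o(1)}$ with the best equal counts. With $M$ curves and $L_m=\lfloor M/m\rfloor$, it has order $N^{-1}\log^2N$.

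Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Models and Estimation

*2.1. Representations.* On $[0,1]^2$, the marginal representation of [2] is

$$X(s,t)=\mu(s,t)+\sum_{j\ge1}\xi_j(t)\psi_j(s),\qquad \xi_j(t)=\sum_{k\ge1}\zeta_{jk}\phi_{jk}(t).\tag{1}$$

The system $\{\psi_j\}$ is orthonormal, and so is $\{\phi_{jk}\}_k$ for each $j$. We regard these functions and $\mu$ as known and set $\mu=0$, so that $X^{(d,0)}=\sum_j\xi_j\psi_j^{(d)}$. For one subject we observe

$$Y_{ml}=X(S_{ml},T_m)+\varepsilon_{ml},\qquad m=1,\dots,M,\quad l=1,\dots,L_m.\tag{2}$$

The $S_{ml}$ and $T_m$ are uniform on $[0,1]$, and the errors are $N(0,\sigma^2)$ with $\sigma\ge0$. All these variables and $X$ are independent. We order the curves so that $L_1\ge\dots\ge L_M\ge1$ and write

$$N=N_0=\sum_mL_m,\qquad N_K=\sum_{m\ge K}L_m.$$

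Given numbers $\eta_{jk}$, the minimax risk is

$$R_d=\inf_{\widehat X^{(d,0)}}\ \sup\ E\|\widehat X^{(d,0)}-X^{(d,0)}\|^2.\tag{3}$$

Here $\|\cdot\|$ is the $L^2$ norm, and the supremum is over all laws with $E\zeta_{jk}^2\le\eta_{jk}$. The scores may be arbitrarily dependent. Put $\tau_j(K)=\sum_{k>K}\eta_{jk}$.

We call a sequence of nonnegative integers $(K_j)$ *feasible* if

$$\sum_{j\in\mathcal J}K_j\le\sum_{m=1}^M\min(L_m,|\mathcal J|)\quad\text{for every finite set }\mathcal J.\tag{4}$$

By the Gale–Ryser theorem [13, 14], this holds exactly when some zero–one matrix has row sums $K_j$ and column sums at most $L_m$.

*2.2. Estimation.* The constants $B$ and $D$ below are those of Assumptions 1 and 2.

*Step 1. Allocation of curves to components.* Choose summable $e_j>0$ and $0<u_1\le\dots\le u_M$ such that

$$\frac{\sigma^2}{u_m}+\sum_j\log\Big(1+\frac{e_j}{u_m}\Big)\le\frac{L_m}{2B^2},\qquad m=1,\dots,M.\tag{5}$$

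Here $e_j$ is the target error for $\xi_j$, and $u_m$ is the target error for a score computed from curve $m$. Set

$$x_{jm}=\min(1,e_j/u_m),\qquad \bar K_j=\Big\lfloor\sum_mx_{jm}\Big\rfloor.$$

The array $(x_{jm})$ is a fractional version of the Gale–Ryser matrix.

*Step 2. Unbiased scores from one curve.* Given pairs $(S_l,Z_l)$, $l\le L$, start from $\rho_0=0$, $v_{j0}=e_j$ and $\widehat g_{j0}=0$. For $l=1,\dots,L$, compute

$$\Delta_l=\frac1{B^2(\sigma^2+\sum_iv_{i,l-1})},\qquad \rho_l=\rho_{l-1}+\Delta_l,\qquad v_{jl}=\frac1{e_j^{-1}+\rho_l},$$

$$U_{jl}=\widehat g_{j,l-1}+\psi_j(S_l)\Big\{Z_l-\sum_i\widehat g_{i,l-1}\psi_i(S_l)\Big\},\qquad \widehat g_{jl}=v_{jl}\sum_{l'\le l}\Delta_{l'}U_{jl'}.$$

Return $\widetilde g_j=\rho_L^{-1}\sum_l\Delta_lU_{jl}$.

*Step 3. Pooling over curves.* Let $I_r$ be the set of odd multiples of $2^{r-1}$ in $\{1,\dots,M\}$. Put $r_0=\lceil\log_2(8B^2D)\rceil$ and $\bar r=\lfloor\log_2M\rfloor+1$, and start with all $\widehat\zeta_{jk}=0$. For $r=\bar r,\dots,1$, apply Step 2 to the residuals of the current fit on each curve $m\in I_r$, obtaining $\widetilde g_{jm}$. Then update

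$$\widehat\zeta_{jk}\leftarrow\widehat\zeta_{jk}+\frac{\sum_{m\in I_r}x_{jm}\widetilde g_{jm}\phi_{jk}(T_m)}{\sum_{m\in I_r}x_{jm}},\qquad k\le 2^{-r-r_0}\bar K_j.\tag{6}$$

*Step 4. Reconstruction.* Set $\widehat\xi_j=\sum_k\widehat\zeta_{jk}\phi_{jk}$ and $\widehat X^{(d,0)}=\sum_j\widehat\xi_j\psi_j^{(d)}$.

*Remark 1.* Step 3 adapts the residual correction of [6, 7] to unequal curves. The recursion for $v_{jl}$ is modeled on Sollich's approximation to Gaussian process learning curves [15].

## 3. Asymptotic Theory

The constants $c,C>0$ depend only on $B,D$ and, where they appear, $a,b,d,\epsilon$. They never depend on the counts or on $\sigma$.

*Assumption 1.* $|\psi_j|\le B$ and $|\phi_{jk}|\le B$ for all $j,k$.

*Assumption 2.* The $\eta_{jk}$ are positive, summable and nonincreasing in $k$, and $\tau_j(K)\le D\tau_j(2K+1)$ for all $j$ and all $K\ge0$.

*Assumption 3.* There are weights $w_j\ge0$ with $\sum_{j,k}w_j\eta_{jk}<\infty$ such that, for all finite sums,

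$$B^{-1}\sum_jw_jc_j^2\le\Big\|\sum_jc_j\psi_j^{(d)}\Big\|^2\le B\sum_jw_jc_j^2.$$

For $d=0$ we take $w_j=1$.

*Assumption 4.* Each of the systems $\{\psi_j\}$ and $\{\phi_{jk}\}_k$ is $1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\dots$, and $\eta_{jk}=j^{-a}k^{-b}$ with $a>2d+1$ and $b>1$.

Assumption 2 is analogous to the regular decay condition of [7]. It implies

$$\tau_j(\lfloor K/\Lambda\rfloor)\le D^{\lceil\log_2\Lambda\rceil}\tau_j(K),\qquad\Lambda\ge1.\tag{7}$$

Assumption 4 describes periodic processes of mixed smoothness. It implies Assumptions 1–3, with $w_j\asymp j^{2d}$ for $j\ge2$.

*3.1. Exact Recovery.*

**Theorem 1.** *Let $\sigma=0$, and let (1) contain only the terms with $j\le J$ and $k\le K_j$. Suppose that the $\psi_j$ and $\phi_{jk}$ are real analytic on $(0,1)$ and that $\psi_1^{(d)},\dots,\psi_J^{(d)}$ are linearly independent. If $(K_j)$ is feasible, then with probability one the data determine $X^{(d,0)}$ for all values of the scores. Otherwise no placement of the points has this property.*

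*Remark 2.* With $K_1=K_2=3$, the counts $(2,2,2)$ suffice and the counts $(100,1,1)$ do not.

*3.2. Convergence Rates for General Components.*

**Theorem 2.** *Under Assumptions 1–3, suppose that (5) holds and that $\tau_j(\bar K_j)\le Ae_j$ for all $j$, where $A\ge1$. Then $E\|\widehat\xi_j-\xi_j\|^2\le CAe_j$ for all $j$, and $R_d\le CA\sum_jw_je_j$.*

Define

$$f_j=\min_{0\le K\le M}\Big\{\tau_j(K)+\frac{\sigma^2K}{N_K}\Big\},\qquad F_d=\sum_jw_jf_j,\qquad \Gamma_d=\inf_{(K_j)\text{ feasible}}\sum_jw_j\tau_j(K_j).$$

**Theorem 3.** *Under Assumptions 1–3, the following hold for all counts.*

1. *$R_d\ge c(F_d+\Gamma_d)$ for every $\sigma\ge0$.*
2. *If $F_0\le A\sigma^2$, then $R_d\asymp F_d$, with constants depending also on $A$. This covers every fixed $\sigma>0$.*
3. *$R_0\le C\{F_0+(\log2M)^{\log_2D}\,\Gamma_0\}$ for every $\sigma\ge0$.*

*Remark 3.* At a fixed noise level, the effective sample size for $K$ scores of one component is $N_K$, the number of points left after the $K-1$ densest curves are removed. For given $M$ and $N$, equal counts maximize every $N_K$. For given $N$, one point per curve minimizes both $F_d$ and $\Gamma_d$. Thus unequal counts gain at most a constant factor at fixed noise, and at most a power of $\log N$ when $d=0$.

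*3.3. Convergence Rates for Derivatives at Every Noise Level.* Under Assumption 4, put $\gamma=\max(1,a/b)$ and

$$\kappa_j=\max_{m\le M}\min\Big\{m,\ m\Big(\frac{L_m}j\Big)^\gamma,\ \Big(\frac{mL_m}{\sigma^2j^a}\Big)^{1/b}\Big\},\qquad W_d=\sum_{j\ge1}\frac{j^{2d-a}}{(1+\kappa_j)^{b-1}}.\tag{8}$$

The third entry is infinite when $\sigma=0$. The number $\kappa_j$ represents the recoverable scores of component $j$. Its three entries are the limits set by the number of curves, by interference from other components, and by noise.

**Theorem 4.** *Let Assumption 4 hold.*

1. *For all counts and all $\sigma\ge0$, $R_d\le C(\log2N)^bW_d$.*
2. *If $a\le2b$, then $R_d\ge cN^{-\epsilon}W_d$ for every $\epsilon>0$, all counts and all $\sigma\ge0$.*
3. *If $2b<a<(2d+1)b$, $\sigma=0$ and all $L_m=2$, then $R_d\le CN^{-\epsilon_0}W_d$ for some $\epsilon_0=\epsilon_0(a,b,d)>0$.*

Part 3 shows that the restriction in part 2 is real. Beyond $a=2b$, rare pairs of close points on one curve improve the rate.

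**Theorem 5.** *Let Assumption 4 hold with $d\ge1$, and put $a'=a-2d$.*

1. *If $L_m=\lfloor(M/m)^{b/a'}\rfloor$ and $\sigma^2\le L_1^{1-a}$, then*
$$R_d\asymp\begin{cases}N^{1-\min(a',b)},&a'\ne b,\\ N^{1-b}(\log 2N)^b,&a'=b.\end{cases}$$
*No $N$ linear measurements chosen independently of $X$ give a minimax risk of smaller order.*
2. *If $b<a\le2b$, $\sigma\le1$ and all $L_m=L$, then*
$$W_d\asymp M^{1-b}+\big(L^{-a}M^{-b}+\sigma^2/N\big)^{(a'-1)/a}.$$
*Moreover, for some $\epsilon_0=\epsilon_0(a,b,d)>0$, every choice of $M$ and $L$ gives $R_d\ge cN^{1-\min(a',b)+\epsilon_0}$.*

*Remark 4.* Let $(a,b,d)=(4,2,1)$ and $\sigma=0$. The derivative then has the eigenvalue decay of a Brownian sheet.

| Counts | Risk $R_1$ |
|---|---|
| One point per curve | $N^{-1/2+o(1)}$ |
| Best equal counts, $L\asymp N^{1/3}$ | $N^{-2/3+o(1)}$ |
| $L_m=\lfloor M/m\rfloor$ | $\asymp N^{-1}\log^2N$ |

The counts in Theorem 5(1) are those of a hyperbolic cross, as in sparse grid methods [12]. The theorem shows that these counts suffice even when every position is random.

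## 4. Related Issues

*4.1. Shrunken Scores.* For sparse curves, [1] computes scores by the PACE method [16] and then smooths them over $t$. Suppose that $X=\zeta\psi(s)$ with $\operatorname{Var}\zeta=1$, and that $L_m=L$ and $\sigma>0$ are fixed. Put $V_m=\sum_l\psi^2(S_{ml})$. Even with known components, the PACE score is

$$\frac{\zeta V_m+\sum_l\psi(S_{ml})\varepsilon_{ml}}{V_m+\sigma^2}.$$

Its average over curves tends to $\zeta E\{V_1/(V_1+\sigma^2)\}$, not to $\zeta$. The score consistency stated in Theorem 4(5) of [1] therefore needs growing counts. This is why Step 2 returns unbiased scores.

*4.2. Scope of the Results.* Our lower bounds are Bayes risks under known laws, so they remain valid when any number of other independent subjects is observed. The upper bounds use only the first two moments of the errors. They require a uniform design and knowledge of the mean, the orthonormal systems, $(\eta_{jk})$ and $\sigma$. We do not analyze the cost of estimating these. We also leave open the subpolynomial factor in Theorem 4 and the general low-noise rate for derivatives when $a>2b$.

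## Appendix

Appendix A contains three lemmas. Appendices B–F prove Theorems 1–5.

## A. Technical Lemmas

For lower bounds, take independent $\zeta_{jk}\sim N(0,\eta'_{jk})$ with $0<\eta'_{jk}\le\eta_{jk}$. Unless stated otherwise, $\eta'=\eta$. Given the design, each observation is a linear form in the standardized scores and errors, with coefficient vector in $\ell^2$. Let $\Pi$ be the orthogonal projection onto the closed span of these vectors, and let $p_{jk}$ be its diagonal entry at the score $(j,k)$.

**Lemma A.1.** *We have $R_d\ge B^{-1}E\sum_{j,k}w_j\eta'_{jk}(1-p_{jk})$. If $x,x'\in\ell^2$ produce the same observations, then $\|\Pi x\|\le\|x'\|$. Further linear observations do not decrease any $p_{jk}$, and $r$ of them increase $\sum p_{jk}$ by at most $r$.*

*Proof.* The posterior variance of $\zeta_{jk}$ is $\eta'_{jk}(1-p_{jk})$. Applying Assumption 3 to the error of the posterior mean gives the first claim. The second holds because $\Pi x=\Pi x'$. Finally, further observations add an orthogonal projection to $\Pi$, whose rank is at most their number. ∎

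**Lemma A.2.** *In Step 2, let $L=L_m$ and $Z_l=\sum_jg_j\psi_j(S_l)+\varepsilon_l$, with $g$ independent of the points and errors. Suppose that (5) holds and $Eg_j^2\le\lambda e_j$ for all $j$, where $\lambda\ge1$. Then $E(\widetilde g_j\mid g)=g_j$ and $E(\widetilde g_j-g_j)^2\le\lambda u_m$.*

*Proof.* Given $g$, the variables $U_{jl}-g_j$ are martingale differences in $l$, and

$$E(U_{jl}-g_j)^2\le B^2\Big\{\sigma^2+\sum_iE(\widehat g_{i,l-1}-g_i)^2\Big\}.$$

We also have

$$\widehat g_{jl}-g_j=v_{jl}\Big\{\sum_{l'\le l}\Delta_{l'}(U_{jl'}-g_j)-g_j/e_j\Big\}.$$

Induction on $l$ gives $E(U_{jl}-g_j)^2\le\lambda/\Delta_l$ and $E(\widehat g_{jl}-g_j)^2\le\lambda v_{jl}$. Hence $\widetilde g_j$ is conditionally unbiased, with mean squared error at most $\lambda/\rho_L$.

The function $H(\rho)=\sigma^2\rho+\sum_j\log(1+\rho e_j)$ is increasing and concave, with $H'(\rho_l)=\sigma^2+\sum_jv_{jl}$. Since $\Delta_l\le1/v_{j,l-1}$, we have $v_{jl}\ge v_{j,l-1}/2$. Thus

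$$H(\rho_l)-H(\rho_{l-1})\ge\Delta_lH'(\rho_l)\ge1/(2B^2).$$

By (5), $H(\rho_L)\ge H(1/u_m)$, so $\rho_L\ge1/u_m$. ∎

The next lemma is the main step toward Theorem 4(2). Write $\|h\|_\eta^2=\sum_{j,k}j^ak^bh_{jk}^2$, where the $h_{jk}$ are the trigonometric coefficients of $h$.

**Lemma A.3.** *Let Assumption 4 hold with $a\le2b$. Fix $\epsilon>0$ and integers $1\le J\le N$ and $1\le K\le M+1$. Call curve $m$ dense if $m<K$, and sparse if $m\ge K$ and $m(L_m/J)^\gamma<K$. With probability at least $1/2$, there is a set $\mathcal E$ of at most $CN^\epsilon JK$ design points with the following property, in which the design is held fixed.*

*Let $f$ be a random function that vanishes on $\mathcal E$ and on the dense curves, with $\sup_{s,t}Ef(s,t)^2\le1$. Then some random $h$ agrees with $f$ at all design points of the dense and sparse curves and satisfies*

$$\sup_{s,t}Eh(s,t)^2\le C,\qquad E\|h\|_\eta^2\le CN^\epsilon J^aK^b.$$

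*Proof.* If $a\le b$, the sparse curves carry at most $JK(1+\log M)$ points. Take these as $\mathcal E$, and take $h=0$. From now on let $1<\gamma=a/b\le2$.

*Grids.* Fix an integer $q\ge4a/\epsilon$ and put $Q=J^{1/q}$. The level of a sparse curve is the least $i\ge0$ with $L_m\le Q^i$, which is at most $q$. Dense curves have level $q+1$. Other curves are ignored.

For $0\le i\le q$, let $J_i$ and $M_i$ be the least powers of two with $J_i\ge Q^i$ and $M_i\ge KQ^{\gamma(q+1-i)}$. A sparse curve of level at least $i$ has $L_m\ge Q^{i-1}$, so $m\le M_i$. Hence at most $M_i$ curves have level at least $i$. With $Q_i=J_{i+1}/J_i\ge Q/2$, we have

$$M_i/M_{i+1}\le8Q_i^2,\qquad J_{i+1}^aM_i^b\le CQ^{2a}J^aK^b,\qquad J_qM_q\le4Q^2JK.\tag{A.1}$$

The first inequality uses $a\le2b$. Partition the torus into *$i$-cells* of size $J_i^{-1}\times M_i^{-1}$. There are at most $8N^5$ of them.

We use the Chernoff bound $P(Z\ge x)\le2^{-x}$, valid for a sum $Z$ of independent indicators and $x\ge6EZ$. For $\Lambda=C\log2N$, both of the following hold for all $i\le q$ with probability at least $3/4$:

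- Each row of $i$-cells contains at most $\Lambda$ curves of level at least $i$.
- Each curve of level $i$ has at most $\Lambda$ points in any $i$-cell.

*Removing isolated points.* Let $\mathcal B_0$ consist of the points on curves of level 0. Given $\mathcal B_i$ with $i<q$, split the $i$-cells into *boxes* of size $J_{i+1}^{-1}\times M_i^{-1}$. Call a box *crowded* if its cyclic $3\times3$ neighborhood contains two points of $\mathcal B_i$ or meets a curve of level greater than $i$.

Let $\mathcal G_i$ be the set of points of $\mathcal B_i$ in uncrowded boxes. Let $\mathcal B_{i+1}$ consist of $\mathcal B_i\setminus\mathcal G_i$ and the points on curves of level $i+1$. Put $\mathcal E=\mathcal B_q$.

We claim that, with probability at least $1/2$, every $i$-cell contains at most $\Lambda_i$ points of $\mathcal B_i$ for all $i\le q$, where $\Lambda_0=\Lambda^2$ and $\Lambda_{i+1}=C\Lambda_i^3$. The case $i=0$ follows from the two properties above.

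For the induction step, condition on all $T_m$ and all $\lfloor J_iS_{ml}\rfloor$. These determine which points belong to $\mathcal B_i$ and their $i$-cells. Each point then chooses one of the $Q_i$ boxes of its cell, uniformly and independently. If the claim holds at $i$, a given neighborhood contains two points of $\mathcal B_i$ with probability at most $(9\Lambda_i)^2(3/Q_i)^2$.

By (A.1), an $(i+1)$-cell is a stack of at most $8Q_i^2$ boxes. The expected number crowded by a pair is therefore at most $C\Lambda_i^2$. The stack splits into five families within which the neighborhoods occupy disjoint rows, so that these events are independent. By the Chernoff and union bounds, every $(i+1)$-cell has at most $C\Lambda_i^2$ such boxes, except with probability at most $1/(4q)$.

At most $9\Lambda$ further boxes of the stack are crowded by a curve. Each box holds at most $\Lambda_i$ points of $\mathcal B_i$, and the curves of level $i+1$ add at most $\Lambda^2$ points to the stack. This proves the claim. In particular, $|\mathcal E|\le\Lambda_qJ_qM_q\le CN^\epsilon JK$.

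*Interpolation.* Take a smooth $\chi$ supported in $(-1/2,1/2)$ with $0\le\chi\le1=\chi(0)$. For $z=(s_z,t_z)\in\mathcal G_i$, let $\chi_z$ be the periodization of $\chi(J_{i+1}(s-s_z))\chi(M_i(t-t_z))$.

For fixed $i$, these bumps have disjoint supports. Each vanishes at the other points of $\mathcal B_i$ and on all curves of higher level. It therefore vanishes on $\mathcal B_{i'}$ for every $i'>i$. For $i=q-1,\dots,0$, define

$$h_i=\sum_{z\in\mathcal G_i}c_z\chi_z,\qquad c_z=f(z)-\sum_{i'>i}h_{i'}(z).$$

Then $h=\sum_ih_i$ equals $f$ on every $\mathcal G_i$ and vanishes on $\mathcal E$ and on the dense curves. Minkowski's inequality gives $(Ec_z^2)^{1/2}\le2^{q-1-i}$ for $z\in\mathcal G_i$, so $Eh(s,t)^2\le4^q$.

For an integer $r\ge a/2$, Parseval's identity and the disjoint supports give

$$\|h_i\|_\eta^2\le CJ_{i+1}^aM_i^b\sum_{r_1,r_2\in\{0,r\}}\frac{\|h_i^{(r_1,r_2)}\|^2}{J_{i+1}^{2r_1}M_i^{2r_2}}\le CJ_{i+1}^{a-1}M_i^{b-1}\sum_{z\in\mathcal G_i}c_z^2.$$

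Each box contains at most one point of $\mathcal G_i$, so $|\mathcal G_i|\le J_{i+1}M_i$. The bound on $E\|h\|_\eta^2$ now follows from (A.1). ∎

## B. Proof of Theorem 1

The map from scores to $X^{(d,0)}$ is injective. Recovery is therefore equivalent to full column rank of the matrix with entries $\psi_j(S_{ml})\phi_{jk}(T_m)$. Within the columns with $j\in\mathcal J$, the rows of curve $m$ have rank at most $\min(L_m,|\mathcal J|)$. Thus (4) is necessary.

Conversely, take a zero–one matrix $(z_{jm})$ with row sums $K_j$ and column sums at most $L_m$. Keep $\sum_jz_{jm}$ points on curve $m$. The design matrix becomes square, and its determinant is analytic in the positions.

By analyticity and linear independence, we can choose $(T_m)$ so that each matrix $[\phi_{jk}(T_m)]$, with $k\le K_j$ and $z_{jm}=1$, is nonsingular. On curve $m$, replace the vectors $(\psi_j(S_{ml}))_{j\le J}$ by the coordinate vectors indexed by $\{j:z_{jm}=1\}$. After a permutation of rows, the design matrix is block diagonal and nonsingular.

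The determinant is linear in each replaced vector, and the vectors $(\psi_j(s))_{j\le J}$ span $\mathbb R^J$. It is therefore nonzero for some actual positions. By analyticity, it is nonzero almost everywhere. ∎

## C. Proof of Theorem 2

Put $\lambda_r=2AD^{r+r_0}$. We show by downward induction that $E\|\widehat\xi_j-\xi_j\|^2\le\lambda_re_j$ after batch $r$. Since $\bar K_j\le M<2^{\bar r}$, inequality (7) gives this for the initial fit with $r=\bar r+1$.

In batch $r$, the residual curve at $T_m$ has coefficients $g_j=(\xi_j-\widehat\xi_j)(T_m)$, with $Eg_j^2\le\lambda_{r+1}e_j$. Given $X$ and the earlier batches, the variables $\widetilde g_{jm}\phi_{jk}(T_m)$, $m\in I_r$, are independent. By Lemma A.2, their conditional mean is $\zeta_{jk}-\widehat\zeta_{jk}$, and their unconditional second moments are at most

$$B^2\lambda_{r+1}(e_j+u_m)\le2B^2\lambda_{r+1}e_j/x_{jm}.$$

Each score updated in (6) thus has mean squared error at most $2B^2\lambda_{r+1}e_j/\sum_{m\in I_r}x_{jm}$.

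If any score of component $j$ is updated, then $\bar K_j\ge2^r$. Since $x_{jm}\le1$ is nonincreasing in $m$,

$$\sum_{m\in I_r}x_{jm}\ge2^{-r}\sum_{m\ge2^{r-1}}x_{jm}\ge2^{-r-1}\bar K_j.$$

The updated scores therefore contribute at most $4B^22^{-r_0}\lambda_{r+1}e_j\le\lambda_re_j/2$. The other estimates are still zero. By (7), they contribute at most $D^{r+r_0}\tau_j(\bar K_j)\le\lambda_re_j/2$. Taking $r=1$ and using Assumption 3 completes the proof. ∎

## D. Proof of Theorem 3

(1) Reveal the errors, so that the observations become noiseless. Let $P_{\mathcal J}$ project onto the scores with $j\in\mathcal J$. As in Appendix B,

$$\sum_{j\in\mathcal J}\sum_kp_{jk}\le\operatorname{rank}(P_{\mathcal J}\Pi)\le\sum_m\min(L_m,|\mathcal J|).$$

Thus $K_j=\lfloor\sum_kp_{jk}\rfloor$ is feasible. Since $\eta_{jk}$ is nonincreasing in $k$,

$$\sum_k\eta_{jk}(1-p_{jk})\ge\tau_j(K_j+1)\ge\tau_j(K_j)/D.$$

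Lemma A.1 gives $R_d\ge c\Gamma_d$.

Return to the original observations. For each $j$, let $K$ be the least integer in $\{1,\dots,M\}$ with $\tau_j(K)\le\sigma^2K/N_K$, and put $u=\sigma^2/(4B^4N_K)$. If there is none, put $K=M+1$ and $u=\infty$. In either case $f_j\le2\tau_j(K-1)$. Take $\eta'_{jk}=\min(\eta_{jk},u)$.

Fix $j$. First observe the scores of all other components, the errors on curves $m<K$, and the data on curves $m\ge K$. The unit vector at $(j,k)$ produces the same observations as a pure error vector of squared norm at most $1/4$. Hence $p_{jk}\le1/4$ at this stage.

Adding the $K-1$ values $\xi_j(T_m)$, $m<K$, determines all the data. It increases at most $2K$ of the $p_{jk}$ by more than $1/2$. Consequently,

$$\sum_k\eta'_{jk}(1-p_{jk})\ge\frac14\sum_{k>2K}\eta'_{jk}\ge\frac14\min\{Ku,\tau_j(3K)\}\ge\frac{\tau_j(3K)}{16B^4}.$$

Since $\tau_j(K-1)\le D^2\tau_j(3K)$, we obtain $R_d\ge cF_d$.

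(2) We first derive a consequence of Theorem 2. Let $0\le K_j\le M$, $v>0$ and $A'\ge1$ satisfy

$$e_j=\tau_j(K_j)+vK_j/N_{K_j},\qquad \sigma^2+\sum_je_j\le A'v.\tag{D.1}$$

Then $u_m=2B^2A'v/L_m$ satisfies (5), and $x_{jm}\ge(2B^2A')^{-1}\min(1,K_jL_m/N_{K_j})$.

For $1\le K\le M$ we have $\sum_m\min(1,KL_m/N_K)\ge K$. Indeed, if $KL_K\ge N_K$, the first $K$ terms equal one, and otherwise the terms with $m\ge K$ sum to $K$. Thus $\bar K_j\ge\lfloor K_j/(2B^2A')\rfloor$. By (7) and Theorem 2, condition (D.1) implies $R_d\le C_{A'}\sum_jw_je_j$.

Now take $v=\sigma^2$, $A'=1+A$, and the minimizers $K_j^*$ in the definition of $f_j$. This proves part 2.

(3) Let $(K_j)$ be feasible, so that $K_j\le M$. Let $\Lambda$ be the least power of two with $\Lambda\ge8\log_2(2M)$, and put $K_j'=\min(K_j^*,\lfloor K_j/\Lambda\rfloor)$.

For dyadic $h\in[\Lambda,M]$, let $\mathcal J_h=\{j:h\le K_j<2h\}$. By (4), $h|\mathcal J_h|\le h|\mathcal J_h|/2+N_{h/2}$. On $\mathcal J_h$ we have $K'_j\le2h/\Lambda\le h/2$. Therefore

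$$\Theta:=\sum_j\frac{K_j'}{N_{K_j'}}\le\sum_h\frac{2h|\mathcal J_h|}{\Lambda N_{h/2}}\le\frac12.$$

Put $\tau=\sum_j\tau_j(K_j')$. Then (D.1) holds for $(K'_j)$ with $v=2(\sigma^2+\tau)$ and $A'=1$, so $R_0\le C(\tau+\sigma^2\Theta)$. Since $K/N_K$ is increasing, $\sigma^2\Theta\le F_0$. By (7), $\tau\le F_0+\Lambda^{\log_2D}\sum_j\tau_j(K_j)$. Take the infimum over feasible $(K_j)$. ∎

## E. Proof of Theorem 4

Write $\beta_j=j^{-a}(1+\kappa_j)^{1-b}$, so that $W_d=\sum_jj^{2d}\beta_j$. The sequence $\kappa_j$ is nonincreasing, and $\kappa_j\le1$ for $j\ge N$.

(1) Put $e_j=j^{-\gamma}\sup_{i\ge j}i^\gamma\beta_i$. Then $\beta_j\le e_j\le j^{-a}$, and $j^\gamma e_j$ is nonincreasing. Since $j^a\beta_j$ is nondecreasing and $\gamma<a$, the sequence $j^ae_j$ is nondecreasing.

If $a>b$, then $\kappa_i\ge\kappa_j(j/i)^\gamma$ for $i\ge j$, which gives $e_j=\beta_j$. If $a\le b$, then $j^{2d+1}e_j\le\sup_ii^{2d+1}\beta_i\le CW_d$, because $\beta_{i'}\ge2^{-a}\beta_i$ for $i\le i'<2i$. Since $e_j\asymp\beta_j\asymp j^{-a}$ for $j\ge N$, both cases give

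$$\sum_jj^{2d}e_j\le CW_d\log2N.\tag{E.1}$$

Set $u_m=\Lambda(\sigma^2/L_m+e_{L_m})$ and write $L=L_m$. The properties above give $e_j/e_L\le(L/j)^a$ for $j\le L$, and $\sum_{j>L}e_j\le CLe_L\log2N$. The left side of (5) is thus at most

$$CL\{\Lambda^{-1/a}+\Lambda^{-1}\log2N\}.$$

Hence (5) holds with $\Lambda=C\log2N$.

Suppose $\kappa_j\ge1$, and let $m$ attain the maximum in (8). We claim that

$$\sigma^2/L+e_L\le Cme_j/\kappa_j.\tag{E.2}$$

The bound on $\sigma^2/L$ follows from $\kappa_j^b\le mL/(\sigma^2j^a)$. If $j\le L$, then $e_L\le e_j\le me_j/\kappa_j$. If $j>L$, then for $L\le i<j$ the same $m$ gives $\kappa_i\ge\kappa_j(j/i)^{a/b}$, so $\beta_i\le C\beta_j(j/i)^\gamma$. Hence $e_L\le C(j/L)^\gamma e_j\le Cme_j/\kappa_j$. This proves (E.2).

It follows that $\sum_{m'}x_{jm'}\ge mx_{jm}\ge c\kappa_j/\Lambda$, so $\tau_j(\bar K_j)\le C\Lambda^{b-1}e_j$. The last inequality is immediate when $\kappa_j<1$. Theorem 2 and (E.1) prove part 1.

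(2) We have $W_d\le C\log(2N)\max_{J\le N}J^{2d+1}\beta_J$. Fix a maximizing $J$, put $K=\lfloor\kappa_J\rfloor+1$, and work on the event of Lemma A.3. By (8), each curve that is neither dense nor sparse satisfies $L_m/\sigma^2<J^aK^b/m$. Call these curves *noisy*. There are none when $\sigma=0$.

Let $J'=\lceil C'N^\epsilon\rceil J$, with $C'$ large, and consider the block

$$\mathcal D=\{(j,k):J'<j\le2J',\ K<k\le5K\},\qquad n_0=|\mathcal D|=4J'K.$$

To $g\in\mathbb R^{\mathcal D}$ associate $f_g=\sum_{\mathcal D}\sqrt{\eta_{jk}}\,g_{jk}\psi_j\phi_{jk}$. Let $V$ be the subspace on which $f_g$ vanishes on the dense curves and on $\mathcal E$. Its codimension is at most $J'(K-1)+|\mathcal E|\le n_0/2$.

Let $g$ be standard Gaussian on $V$. Then $Ef_g(s,t)^2\le v:=4n_0J'^{-a}K^{-b}$. Let $h$ be given by Lemma A.3, after rescaling by $\sqrt v$.

The function $f_g$ without errors produces the same observations as $h$ with errors $f_g-h$ on the noisy curves. By Lemma A.1,

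$$E\|\Pi g\|^2\le E\|h\|_\eta^2+Cv\sum_{m\text{ noisy}}\frac{L_m}{\sigma^2}\le Cn_0N^\epsilon\Big(\frac J{J'}\Big)^a\le\frac{n_0}4.$$

Computing the trace over $V$ and its orthogonal complement gives $\sum_{\mathcal D}p_{jk}\le3n_0/4$. The event has probability at least $1/2$, so

$$R_d\ge cJ'^{\,2d+1-a}K^{1-b}\ge cN^{-a\epsilon}J^{2d+1}\beta_J.$$

Since $\epsilon$ is arbitrary, part 2 follows.

(3) Here $2<\gamma<2d+1$, and we may take $M$ large. Put $\theta=(a-2d-1)/a$. Since $\kappa_j\le1$ for $j\ge2M^{1/\gamma}$, we have $W_d\ge cM^{-b\theta}$.

Apply the estimator of part 1 to half of the curves. Its residual $g=\sum_jg_j(t)\psi_j(s)$ satisfies

$$E\|g_j\|^2\le C\ell M^{1-b}j^{-\gamma},\qquad \ell=(\log2N)^{b-1}.$$

Let $\delta=M^{-1/(2\gamma)}$. On each remaining curve, define $\nabla f=f(S_{m1})-f(S_{m2})$ if the two points are within cyclic distance $\delta$, and $\nabla f=0$ otherwise. Direct integration gives $E(\nabla\psi_i\nabla\psi_j)=c_j1\{i=j\}$, where

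$$c_j=2\int_{-\delta}^\delta\{1-\cos(2\pi\lfloor j/2\rfloor x)\}\,dx.$$

Thus $c_j\le C\delta\min(1,j\delta)^2$, and $c_j\ge c\delta$ for $j>1/\delta$.

Fix $1<\alpha<\min(2,\gamma-1)$. For $j>1/\delta$, add to $\widehat\zeta_{jk}$ the average of $c_j^{-1}\nabla g(\cdot,T_m)\,\nabla\psi_j\,\phi_{jk}(T_m)$ over the remaining curves. Given $X$ and the first half of the data, the result is unbiased for $\zeta_{jk}$. Its mean squared error is at most

$$\frac C{M\delta^2}\sum_ic_iE\|g_i\|^2\le C\ell\nu,\qquad\nu=M^{-b}\delta^{\alpha-1}.$$

For $j>1/\delta$, use this estimate when $\eta_{jk}>\nu$ and zero otherwise. For $j\le1/\delta$, keep the first estimate.

We have $\sum_k\min(\eta_{jk},\nu)\le C\min(j^{-a},\nu^{1-1/b}j^{-\gamma})$. Whenever $\gamma=a/b<2d+1$ and $0<\nu\le1$, splitting at $j=\nu^{-1/a}$ gives

$$\sum_jj^{2d}\min(j^{-a},\nu^{1-1/b}j^{-\gamma})\asymp\nu^\theta.\tag{E.3}$$

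Therefore

$$R_d\le C\ell\{M^{1-b}\delta^{\gamma-2d-1}+\nu^\theta\}=C\ell M^{-b\theta}\{\delta^{2d+1-\gamma}+\delta^{(\alpha-1)\theta}\}.$$

Both powers of $\delta$ are positive, which proves part 3. ∎

## F. Proof of Theorem 5

(1) Put $k_j=Mj^{-a'/b}$. Then $L_m\ge j$ exactly when $m\le k_j$, so

$$N=\sum_j\lfloor k_j\rfloor=\#\{(j,k):j^{a'}k^b\le M^b\}.$$

This has order $M$, $M\log2M$ or $M^{b/a'}$ according as $a'>b$, $a'=b$ or $a'<b$. It therefore suffices to show $R_d\asymp NM^{-b}$.

For the upper bound, take

$$e_j=j^{-a}\max(1,k_j)^{1-b}=\min(j^{-a},M^{1-b}j^{-\alpha}),\qquad\alpha=2d+a'/b>2,$$

and $u_m=\Lambda e_{L_m}$. The sum in (5) is at most

$$L_m\int_0^\infty\log\{1+\Lambda^{-1}(x^{-a}+x^{-\alpha})\}\,dx,$$

and the integral tends to zero as $\Lambda\to\infty$. Also $L_me_{L_m}\ge L_1e_{L_1}\ge cL_1^{1-a}\ge c\sigma^2$. Thus (5) holds for a constant $\Lambda$.

Since $x_{jm}\ge1/\Lambda$ for $m\le k_j$, we have $\tau_j(\bar K_j)\le Ce_j$. By Theorem 2,

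$$R_d\le C\Big\{M^{-b}\sum_{j\le L_1}k_j+\sum_{j>L_1}j^{-a'}\Big\}\le CNM^{-b}.$$

For the lower bound, replace each of the $N$ pairs $(j,k)$ above by $(2j,k)$ and $(2j+1,k)$. This gives $2N$ distinct pairs on which $w_j\eta_{jk}\ge cM^{-b}$. Any $N$ linear measurements have $\sum p_{jk}\le N$, so Lemma A.1 gives a risk of at least $cNM^{-b}$.

(2) Put $\nu=\max(L^{-a}M^{-b},\sigma^2/N)$. Then $\kappa_j=\min\{M,(j^a\nu)^{-1/b}\}$, and

$$\beta_j\asymp j^{-a}M^{1-b}+\min(j^{-a},\nu^{1-1/b}j^{-\gamma}).$$

Since $\gamma\le2<2d+1$, equation (E.3) gives the formula for $W_d$.

Write $M=N^x$ with $0\le x\le1$. Then $W_d\ge cN^{-\omega(x)}$, where

$$\omega(x)=\min\{x(b-1),\ (a'-1)(1-x+xb/a)\}.$$

We have $\omega(x)<a'-1$, by the first entry when $x=0$ and by the second when $x>0$. We also have $\omega(x)<b-1$, by the first entry when $x<1$ and by the second when $x=1$, since $a<(2d+1)b$. By continuity, $\max_x\omega(x)<\min(a',b)-1$. Theorem 4(2) completes the proof. ∎
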